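\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Global analyticity under real rank one perturbations]{Sharp probability bounds for global analyticity of eigenvalues of real rank one perturbations of matrices with simple spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a real $n\times n$ matrix with simple eigenvalues and let $u,v$ be independent standard Gaussian vectors in $\Real^n$. The probability that the eigenvalues of $A+\tau uv^\top$ are globally analytic in $\tau$ is studied. For $\tau\in(0,\infty)$ its supremum over symmetric $A$ is $(1+o(1))/\sqrt{\pi n}$. To reach this value, the ratio of the spread of the spectrum to the smallest gap has to be at least $\exp(n^{1/2-o(1)})$, and the exponent $1/2$ is optimal. For $\tau\in\Real$ and $A$ with real spectrum the probability is at most $2^{1-n}$, with equality exactly for symmetric $A$. If nonreal eigenvalues are allowed, both suprema tend to $1/2$.
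\end{abstract}

\maketitle

\section{Introduction}

The local theory of the eigenvalues of $A+\tau uv^*$ is classical, and so is Rellich's theorem that the eigenvalues of an analytic Hermitian family are analytic on the whole real line, see \cite{Kato}. Ran and Wojtylak \cite[Theorem 11]{RW2}, continuing \cite{RW1}, showed that no symmetry is needed if the vectors are complex: for generic $u,v$ the eigenvalues are analytic functions of $\tau\in(0,\infty)$. They also showed that this does not carry over to real data. A collision of two real eigenvalues survives small changes of $A,u,v$, and a collision is unavoidable if $A$ has no real eigenvalue \cite[Theorem 13, Proposition 15]{RW2}.

These results leave room for a weaker real theorem, in which the eigenvalues are analytic for most $u,v$, at least when $A$ is well chosen. We determine how much of such a theorem is true. Let $A\in\Real^{n\times n}$, $n\ge2$, have simple eigenvalues. (Some such assumption is needed, as $A=0$ shows.) Let $u,v\in\Real^n$ be independent standard Gaussian vectors. Only their directions matter, so we are measuring a subset of the product of two unit spheres. By $p_+(A)$ and $p_\Real(A)$ we denote the probabilities that the eigenvalues of
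$$
B(\tau)=A+\tau uv^\top
$$
can be defined as analytic functions on $(0,\infty)$ and on $\Real$, respectively. For complex Gaussian vectors the rotation argument of \cite{RW2} gives probability one in both cases. For real vectors we obtain the following as $n\to\infty$.
$$
\begin{array}{l|c|c}
\text{real matrices with simple spectrum} & \sup p_+(A) & \sup p_\Real(A)\\ \hline
\text{symmetric} & (1+o(1))/\sqrt{\pi n} & 2^{1-n}\\
\text{with real eigenvalues} & 1/2+O(2^{-n}) & 2^{1-n}\\
\text{all} & 1/2+O(n^{-1/2}) & 1/2+o(1)
\end{array}
$$

The work closest in spirit is that of Shapiro and Zarembo \cite{SZ} on level crossings of a fixed matrix under a Gaussian perturbation of full rank. It contains exact formulas for $n=2$, and weak coupling asymptotics and approximations for larger $n$; see also \cite{GSZ}. Dubach and Erd\H{o}s \cite{DE} studied eigenvalue trajectories under skew-Hermitian rank one perturbations of a random Hermitian matrix. We are not aware of earlier estimates of the suprema above.

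The paper is arranged as follows. In Section~\ref{s:prel} we relate collisions to the partial sums of the residues of $v^\top(\lambda I_n-A)^{-1}u$. This elementary step is close to the common interlacing criterion of Fell \cite{Fell} and Dedieu \cite{Ded}, and to Gribinski's use of partial sums of residues for majorization \cite{Gri}. For symmetric $A$ the partial sums form a random walk. In Section~\ref{s:sym} we use this to prove our main result, the constant $1/\sqrt\pi$ in the table (Theorem~\ref{th:sym}). The difficulty is that the bound has to be uniform over all positions of the eigenvalues. In Section~\ref{s:gap} we show that nearly extremal symmetric matrices must have very unevenly spaced eigenvalues, and we find the critical exponent (Theorem~\ref{th:gap}). Section~\ref{s:non} contains the remaining entries of the table. There the bound $2^{1-n}$ (Theorem~\ref{th:line}) comes from a known proof of functional Santal\'o inequalities. A single pair of nonreal eigenvalues can raise this probability to almost $1/2$ (Example~\ref{ex:pair}).

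\section{Preliminaries}\label{s:prel}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, let $P_1,\dots,P_n$ be the spectral projections and let $\chi$ be the characteristic polynomial. As in \cite{RW2} we use the function
$$
Q(\lambda)=v^\top(\lambda I_n-A)^{-1}u=\sum_{j=1}^n\frac{r_j}{\lambda-\lambda_j},\qquad r_j=v^\top P_ju .
$$
Almost surely all $r_j$ and their sum $v^\top u$ are nonzero, and we assume this throughout. Since $\det(\lambda I_n-B(\tau))=\chi(\lambda)(1-\tau Q(\lambda))$, the eigenvalues of $B(\tau)$ for $\tau\ne0$ are the solutions of $Q(\lambda)=1/\tau$, with multiplicities. An analytic eigenvalue $\lambda(\tau)$ satisfies $Q'(\lambda(\tau))\lambda'(\tau)=-\tau^{-2}$, so it is simple. Conversely, simple eigenvalues are analytic. Hence the eigenvalues are analytic on an open interval if and only if they are simple on it. In particular, they are analytic on $(0,\infty)$ if and only if $Q$ has no positive critical value.

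We denote the latter event by $\G$ and put
$$
a(A)=\Prob(\G,\ v^\top u<0).
$$
Replacing $(A,u)$ by $(-A,-u)$ turns $B(\tau)$ into $-B(\tau)$. Therefore
\begin{equation}\label{split}
\Prob(\G,\ v^\top u>0)=a(-A),\qquad p_+(A)=a(A)+a(-A).
\end{equation}

If the eigenvalues are real we order them increasingly and set $\lambda_0=-\infty$, $\lambda_{n+1}=+\infty$ and
$$
S_0=0,\qquad S_k=r_1+\dots+r_k .
$$
Thus $S_n=v^\top u$. The intervals $(\lambda_j,\lambda_{j+1})$, $1\le j\le n-1$, are called the \emph{gaps}.

\begin{proposition}\label{pr:det}
Let the eigenvalues of $A$ be real and simple.
\begin{itemize}
\item[(i)] $\G$ holds if and only if every gap contains a point at which $Q\le0$.
\item[(ii)] Up to a set of probability zero, the eigenvalues of $B(\tau)$ are analytic on $\Real$ if and only if all $r_j$ have the same sign.
\item[(iii)] For $x$ in the $j$-th gap,
\begin{equation}\label{abel}
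Q(x)=\sum_{\substack{0\le k\le n\\ k\neq j}}(S_j-S_k)\,w_k(x),\qquad w_k(x)=\int_{\lambda_k}^{\lambda_{k+1}}\frac{dt}{(x-t)^2}.
\end{equation}
\item[(iv)] If $\G$ holds, then $S_j<\max(0,S_n)$ for $j=1,\dots,n-1$.
\end{itemize}
\end{proposition}

\begin{proof}
If $Q>0$ on a gap, then $Q$ tends to $+\infty$ at both ends and has a positive minimum, so $\G$ fails. Conversely, let $Q(x_j)\le0$ with $x_j$ in the $j$-th gap, and put $x_0=-\infty$, $x_n=+\infty$. For $\tau>0$ the value $1/\tau$ is taken in $(\lambda_j,x_j)$ if $r_j>0$, and in $(x_{j-1},\lambda_j)$ if $r_j<0$. This gives $n$ distinct eigenvalues and proves (i).

If all $r_j$ have the same sign, then $Q$ has a simple zero in each gap, and (i) applies to $u$ and to $-u$. This case also shows that the discriminant of $\chi Q$ is a nonzero polynomial in $u,v$. So almost surely $Q$ has no multiple zero. If $r_jr_{j+1}<0$, then $Q$ has an extremum in the $j$-th gap, and its value is real and almost surely nonzero. This proves (ii).

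To see (iii), compare the coefficients of $r_i$ using
\begin{equation}\label{tails}
\sum_{k<i}w_k(x)=\frac1{x-\lambda_i}\quad(i\le j),\qquad
\sum_{k\ge i}w_k(x)=\frac1{\lambda_i-x}\quad(i>j).
\end{equation}
Finally, if the largest of $S_0,\dots,S_n$ is $S_j$ with $0<j<n$, then $Q>0$ on the $j$-th gap by \eqref{abel} and $r_j\ne0$. Hence (iv) follows from (i).
\end{proof}

\section{Symmetric matrices}\label{s:sym}

In this section and the next, $A$ is symmetric with simple eigenvalues. By orthogonal invariance we may take $A$ diagonal, so that $r_j=u_jv_j$. These variables are independent and have the same continuous symmetric law, with variance one and $\E e^{tr_j}=(1-t^2)^{-1/2}$ for $|t|<1$. Let
$$
\M=\{S_1<0,\dots,S_n<0\}.
$$
We need three known facts about such a random walk.
\begin{itemize}
\item[(A)] (Sparre Andersen, see \cite[Chapter XII]{Feller}.) We have
$$
\Prob(\M)=q_n:=\binom{2n}{n}4^{-n}.
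$$
Note that $q_n\sim1/\sqrt{\pi n}$ and $q_{n-1}\ge1/(2\sqrt n)$.
\item[(B)] (Bolthausen \cite{Bol}.) Let $W_n$ be the piecewise linear function with $W_n(k/n)=S_k/\sqrt n$. Conditioned on $\M$, it converges in law in $C[0,1]$ to a process $W$, the negative of the Brownian meander.
\item[(C)] (Ritter \cite{Rit}.) For $0<\alpha<1/2$,
$$
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \Prob\bigl(S_k\le-\delta k^\alpha\text{ for }1\le k\le n\mid\M\bigr)=1 .
$$
\end{itemize}

Proposition~\ref{pr:det}(iv) and (A) bound each of the two terms of $p_+(A)$ in \eqref{split} by $q_n$. We will see that either bound can be approached, but that for large $n$ the two terms cannot both be of order $q_n$. For this we need some properties of $W$.

\begin{lemma}\label{le:W}
Let $0<s<s'\le1$. Almost surely $W$ attains its maximum over $[s,s']$ at a single point $t^*$. The law of $t^*$ is absolutely continuous, and almost surely the function $m(t)=W(t^*)-\max_{[s,t]}W$ satisfies
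\begin{equation}\label{steep}
\limsup_{t\uparrow t^*}\frac{m(t)}{t^*-t}=\infty .
\end{equation}
\end{lemma}

\begin{proof}
If $f\ge0$ depends only on the $r_k$ with $k>\lfloor sn\rfloor$, then $\E(f\mid\M)\le(q_{\lfloor sn\rfloor}/q_n)\E f$. By (B) and Donsker's theorem, the law of $W(s+\cdot)-W(s)$ is therefore at most $s^{-1/2}$ times Wiener measure. So it suffices to prove the statements when $W$ is a Brownian motion and the interval is $[0,1]$. Then $t^*$ is unique and has the arcsine law.

Let $h=2^{-i}$ and let $t_h$ be the largest multiple of $h$ not exceeding $t^*$. Fix a multiple $t\in(0,1)$ of $h$ and put
$$
Y=\max_{[0,t]}W-W(t),\qquad Z=\max_{[t,1]}W-W(t).
$$
Suppose that $t_h=t$ and $m(t)\le h^{3/4}$. Then the maximum over $[t,1]$ is attained in $[t,t+h]$, which has probability at most $(h/(1-t))^{1/2}$, and moreover $Z-h^{3/4}\le Y\le Z$. The variable $Y$ is independent of the increments after time $t$ and has density at most $t^{-1/2}$. Hence our event has probability at most $h^{5/4}(t(1-t))^{-1/2}$. Summing over $t$ and adding $\Prob(t_h=0)\le h^{1/2}$, we get $\Prob(m(t_h)\le h^{3/4})=O(h^{1/4})$. By the Borel--Cantelli lemma, almost surely $m(t_h)/(t^*-t_h)\ge h^{-1/4}$ for all large $i$.
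\end{proof}

\begin{theorem}\label{th:sym}
Let $A$ range over the real symmetric $n\times n$ matrices with simple eigenvalues. Then
\begin{itemize}
\item[(i)] $\sup_A a(A)=\binom{2n}{n}4^{-n}$ for every $n\ge2$;
\item[(ii)] $\sup_A p_+(A)=(1+o(1))/\sqrt{\pi n}$ as $n\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:det}(iv),
\begin{equation}\label{cond}
a(A)=q_n\,\Prob(\G\mid\M)\le q_n .
\end{equation}
For $A=\diag(K,K^2,\dots,K^n)$ and $x_j=K^{j+1/2}$ we have $x_jQ(x_j)\to S_j$ as $K\to\infty$. So every pair $(u,v)\in\M$ belongs to $\G$ for large $K$, and $a(A)\to q_n$. This proves (i) and the lower bound in (ii).

By \eqref{split} it remains to show that $\min(a(A),a(-A))=o(q_n)$ uniformly in $A$. Suppose, on the contrary, that for some $\varepsilon>0$ and infinitely many $n$ there are matrices $A_n$ of size $n$ with
\begin{equation}\label{contra}
a(A_n)\ge\varepsilon q_n,\qquad a(-A_n)\ge\varepsilon q_n .
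\end{equation}
We suppress the dependence of the eigenvalues on $n$ and put $\Lambda_n(t)=\lambda_{\lceil nt\rceil}$. An increasing affine change of the spectrum does not affect \eqref{contra}, so we may assume $\Lambda_n(1/3)=0$ and $\Lambda_n(2/3)=1$. By Helly's theorem we may also assume that $\Lambda_n$ converges pointwise to a nondecreasing function $\Lambda:(0,1)\to[-\infty,\infty]$. From now on the walks are conditioned on $\M$. By (B) and Skorokhod's representation theorem we realize them on one probability space so that $W_n\to W$ uniformly, almost surely. Note that the walk and $A_n$ determine $Q$.

Fix $0<s<s'\le1$, let $t^*$ and $m$ be as in Lemma~\ref{le:W}, and let $t\in(s,t^*)$. We argue path by path, so $t$ may depend on $W$. Put
$$
k_1=\lceil ns\rceil,\qquad l=\lceil nt\rceil,\qquad k_2=\lceil ns'\rceil,
$$
and let $j$ maximize $S_k$ over $k_1\le k\le k_2$. Then $j/n\to t^*$, so $k_1<l\le j<k_2$ for large $n$. Set
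$$
d=S_j-\max_{k_1\le k<l}S_k,\qquad \Delta=\max_kS_k-\min_kS_k .
$$
In \eqref{abel} the difference $S_j-S_k$ is at least $d$ for $k_1\le k<l$, nonnegative for $l\le k\le k_2$, and at least $-\Delta$ otherwise. Using \eqref{tails} and $0\le d\le\Delta$, we find that on the whole $j$-th gap
\begin{equation}\label{key}
Q(x)\ge\frac{d}{\lambda_{j+1}-\lambda_l}-\frac{2\Delta}{\lambda_j-\lambda_{k_1}}-\frac{\Delta}{\lambda_{k_2+1}-\lambda_{j+1}} .
\end{equation}
Here $d/\sqrt n\to m(t)>0$ and $\Delta/\sqrt n$ is bounded. The last term is zero if $k_2=n$. We now choose $s,s'$ according to the shape of $\Lambda$.

\emph{Case 1: $\Lambda$ is strictly increasing on $[1/3,2/3]$.} Take $[s,s']=[1/3,2/3]$. A monotone function has a finite derivative almost everywhere, so by Lemma~\ref{le:W} almost surely $\Lambda$ has a finite derivative at $t^*$. Then $\lambda_j$ and $\lambda_{j+1}$ tend to $\Lambda(t^*)\in(0,1)$. Divide \eqref{key} by $\sqrt n$. The last two terms are bounded, and they do not depend on $t$. The first term tends to $m(t)/(\Lambda(t^*)-\Lambda(t))$, which by \eqref{steep} is as large as we please for a suitable $t$. Thus, almost surely, $\G$ fails for all large $n$. Hence $\Prob(\G\mid\M)\to0$, contrary to \eqref{cond} and \eqref{contra}.

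\emph{Case 2: $\Lambda$ takes some value $c\in[0,1]$ on a nondegenerate interval.} Let $s_1<s_2$ be the endpoints of $\Lambda^{-1}(c)$. For any sequence of indices $k=k(n)$ we then have
\begin{equation}\label{cluster}
\begin{aligned}
\lambda_k&\to c &&\text{if }\lim k/n\in(s_1,s_2),\\
\liminf|\lambda_k-c|&>0 &&\text{if }\lim k/n\notin[s_1,s_2].
\end{aligned}
\end{equation}
Since $\Lambda$ is not constant, $s_1>0$ or $s_2<1$. Passing from $A_n$ to $-A_n$ preserves \eqref{contra}, and it preserves \eqref{cluster} with $(c,s_1,s_2)$ replaced by $(-c,1-s_2,1-s_1)$. So we may assume $s_1>0$.

For small $\delta>0$ take $s=s_1-\delta$ and $s'=\min(s_2+\delta,1)$. Suppose that $t^*\in(s_1,s_2)$, and choose $t\in(s_1,t^*)$. By \eqref{cluster} the first denominator in \eqref{key} tends to zero and the other two stay away from zero. So $\G$ fails for all large $n$. Consequently
$$
\varepsilon\le\limsup_n\Prob(\G\mid\M)\le\Prob\bigl(t^*\notin(s_1,s_2)\bigr).
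$$
By Lemma~\ref{le:W} the maximum of $W$ over $[s_1,s_2]$ almost surely exceeds $W(s_1)$ and $W(s_2)$. As $W$ is continuous, the right hand side tends to zero with $\delta$. This contradiction completes the proof.
\end{proof}

\section{The spacing of the eigenvalues}\label{s:gap}

The matrices which gave the lower bound in Theorem~\ref{th:sym} have eigenvalues of very different sizes. To see to what extent this is necessary, put
$$
\gamma(A)=\frac{\lambda_n-\lambda_1}{\min_{1\le j<n}(\lambda_{j+1}-\lambda_j)} .
$$
We first show that the walk is very likely to have a point from which it stays below a flat cone. Such points are discrete relatives of the contact points of Lipschitz minorants studied in \cite{AE}. The letters $c,C$ denote positive absolute constants.

\begin{lemma}\label{le:cone}
Let $0<\eta\le1$ and let $J\subset\{1,\dots,n-1\}$ have at least $(n-1)/2$ elements. With probability at least $1-Ce^{-c\eta^2n}$ there is a $j\in J$ such that
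\begin{equation}\label{cone}
S_j-S_k\ge1-\eta|k-j|,\qquad 0\le k\le n,\ k\ne j .
\end{equation}
\end{lemma}

\begin{proof}
Put
$$
\theta=\Prob(r_1\ge1)^2/64,\qquad H=24/\theta,\qquad L=\lceil(6H/\eta)^2\rceil,\qquad N=\lceil n/L\rceil .
$$
We may assume $n\ge L$, since otherwise $\eta^2n$ is bounded. Then $N\le2n/L$. Extend the walk to all integer times with independent steps of the same law, and consider the blocks $\{bL,\dots,bL+L-1\}$, $0\le b<N$.

Call $j$ a \emph{peak} if $S_j-S_k\ge1$ for $0<|k-j|\le L$. Prescribing the two steps next to $j$ and applying (A) on both sides, we see that this has probability at least $(\Prob(r_1\ge1)q_{L-1})^2\ge16\theta/L$. So the expected number of peaks in $J$ is at least $4\theta n/L\ge2\theta N$. Each block contains at most one peak. The numbers of peaks from $J$ in the blocks of one residue class of $b$ modulo $3$ are independent. By Hoeffding's inequality for each of the three classes, with probability at least $1-3e^{-2\theta^2N/9}$ more than $\theta N$ blocks contain a peak from $J$.

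Next, let $\sqrt L\,\omega_b$ be the oscillation of $S_k$ over $bL\le k\le(b+1)L$. The $\omega_b$ are independent, and L\'evy's maximal inequality gives
$$
\E e^{\omega_b/4}\le2\,\E e^{|S_L|/(2\sqrt L)}\le4\Bigl(1-\frac1{4L}\Bigr)^{-L/2}<5 .
$$
Hence $\sum_b\omega_b\le12N$ with probability at least $1-e^{-N}$. Call $b$ \emph{rough} if it lies in an interval of $\{0,\dots,N-1\}$ over which the average of $\omega$ exceeds $H$. A minimal family of such intervals covering all rough indices covers no index more than twice. So there are at most $2H^{-1}\sum_b\omega_b\le\theta N$ rough indices.

With the required probability we have thus found a peak $j\in J$ whose block is not rough. For $|k-j|\le L$ the inequality \eqref{cone} holds because $j$ is a peak. For $|k-j|>L$ the segment between $j$ and $k$ meets at most $3|k-j|/L$ blocks. As $\eta L\ge2$, we get
$$
|S_j-S_k|\le\frac{3H|k-j|}{\sqrt L}\le\frac\eta2|k-j|\le\eta|k-j|-1 .
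$$
This proves \eqref{cone}.
\end{proof}

\begin{theorem}\label{th:gap}
\begin{itemize}
\item[(i)] Every real symmetric $n\times n$ matrix $A$ with simple eigenvalues satisfies
$$
p_+(A)\le C\exp\left(-\frac{c\,n}{(1+\log\gamma(A))^2}\right).
$$
\item[(ii)] Let $1/2<\beta<1$ and let $A_n$ be symmetric with eigenvalues $\exp(j^\beta\log^3n)$, $j=1,\dots,n$. Then $\log\gamma(A_n)\le n^\beta\log^3n$ for large $n$, and
$$
p_+(A_n)=\frac{1+o(1)}{\sqrt{\pi n}} .
$$
\end{itemize}
\end{theorem}

By (i), a probability of order $n^{-1/2}$ requires $\log\gamma(A)$ to be at least of order $\sqrt{n/\log n}$. By (ii), any exponent above $1/2$ suffices for the optimal constant.

\begin{proof}
(i) Put $\ell=1+\log\gamma(A)$ and $g_j=\lambda_{j+1}-\lambda_j$. For $x$ in the $j$-th gap let
$$
w(x)=\sum_{k\ne j}w_k(x)=\frac1{x-\lambda_j}+\frac1{\lambda_{j+1}-x}.
$$
For $i\le j$ we have
$$
\frac{1}{(x-\lambda_i)w(x)}\le\frac{x-\lambda_j}{x-\lambda_i}\le\frac{g_j}{\lambda_{j+1}-\lambda_i},
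$$
and similarly for $i>j$. Summing \eqref{tails} over $i$ therefore gives
$$
\sum_{k\ne j}|k-j|\,w_k(x)=\sum_{i=1}^n\frac1{|x-\lambda_i|}\le\mu_jw(x),
$$
where
$$
\mu_j=\sum_{i\le j}\frac{g_j}{\lambda_{j+1}-\lambda_i}+\sum_{i>j}\frac{g_j}{\lambda_i-\lambda_j}.
$$
For fixed $i<n$,
$$
\sum_{j=i}^{n-1}\frac{g_j}{\lambda_{j+1}-\lambda_i}\le1+\int_{\lambda_{i+1}}^{\lambda_n}\frac{dt}{t-\lambda_i}\le\ell,
$$
and likewise $\sum_{j<i}g_j/(\lambda_i-\lambda_j)\le\ell$ for $i>1$. Thus $\sum_j\mu_j\le2(n-1)\ell$, and the set $J=\{j:\mu_j\le4\ell\}$ has at least $(n-1)/2$ elements. Apply Lemma~\ref{le:cone} with $\eta=1/(8\ell)$. If $j\in J$ satisfies \eqref{cone}, then \eqref{abel} yields $Q(x)\ge(1-\eta\mu_j)w(x)>0$ on the $j$-th gap, so $\G$ fails.

(ii) Write $K=\log^3n$. The numbers $\delta_j=K((j+1)^\beta-j^\beta)$ decrease in $j$ and satisfy $\delta_j\ge Kj^{\beta-1}/4$. For large $n$ all gaps have length at least $e^K\delta_n\ge1$, which gives the bound on $\gamma(A_n)$.

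Let $x_j=\sqrt{\lambda_j\lambda_{j+1}}$ and $y_{ij}=|\log(x_j/\lambda_i)|$. Then
$$
x_jQ(x_j)=S_j+\sum_{i\le j}\frac{r_i}{e^{y_{ij}}-1}-\sum_{i>j}\frac{r_i}{e^{y_{ij}}-1}.
$$
For $i\le2j$ we have $y_{ij}\ge\delta_{2j}|i-j-\frac12|$, and we use $e^y-1\ge y$. For $i>2j$ we have $j+1\le2i/3$, hence $y_{ij}\ge K\sqrt i/6$, and we use $e^y-1\ge y^2/2$. Together these give
$$
|x_jQ(x_j)-S_j|\le C\,\frac{j^{1-\beta}\log n}{K}\,\max_i|r_i| .
$$
Outside an event of probability $O(1/n)=o(q_n)$ we have $\max_i|r_i|\le4\log n$, and then the right hand side is at most $4Cj^{1-\beta}/\log n$. By (C) with $\alpha=1-\beta$, the conditional probability given $\M$ that all $Q(x_j)$ are negative tends to one. So $a(A_n)\sim q_n$ by Proposition~\ref{pr:det}(i) and \eqref{cond}. Theorem~\ref{th:sym}(ii) supplies the matching upper bound.
\end{proof}

\section{Matrices without symmetry}\label{s:non}

For symmetric $A$ the signs of the $r_j$ are independent, so $p_\Real(A)=2^{1-n}$. In general the signs are dependent, but this never makes them more likely to agree. We use the multiplicative Pr\'ekopa--Leindler inequality \cite[Proposition 1]{FM}: if measurable functions $f_1,f_2,f_3\ge0$ on $\Real^n_+$ satisfy
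$$
f_1(y)f_2(z)\le f_3(\sqrt{y_1z_1},\dots,\sqrt{y_nz_n})^2,
$$
then $\int f_1\int f_2\le(\int f_3)^2$. If the functions are continuous, positive and integrable, equality implies $f_1(y)=c_0f_3(c_1y_1,\dots,c_ny_n)$ for some $c_i>0$. Its application to a cone and its dual is taken from proofs of functional Santal\'o inequalities, see \cite{FM,Leh}.

\begin{theorem}\label{th:line}
If $A\in\Real^{n\times n}$ has $n$ distinct real eigenvalues, then $p_\Real(A)\le2^{1-n}$. Equality holds if and only if $A$ is symmetric.
\end{theorem}

\begin{proof}
Write $A=X\diag(\lambda_1,\dots,\lambda_n)X^{-1}$ with $X$ real, and let $G=X^\top X$. Then $r_j=y_jz_j$, where $y=X^{-1}u$ and $z=X^\top v$ are independent Gaussian vectors with covariances $G^{-1}$ and $G$. By Proposition~\ref{pr:det}(ii),
$$
p_\Real(A)=2\sum_{\Omega}\Prob(y\in\Omega)\,\Prob(z\in\Omega),
$$
where $\Omega$ runs over the $2^n$ orthants. We claim that each term of the sum is at most $4^{-n}$. After changing signs of columns of $X$ we may take $\Omega=\Real^n_+$. Since $y^\top Gy+z^\top G^{-1}z\ge2y^\top z$, the inequality above applies to
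$$
f_1(y)=e^{-y^\top Gy/2},\qquad f_2(z)=e^{-z^\top G^{-1}z/2},\qquad f_3(t)=e^{-t^\top t/2}.
$$
The determinants in the two densities cancel, so the term equals $(2\pi)^{-n}\int f_1\int f_2$, and this is at most $(2\pi)^{-n}(\pi/2)^n=4^{-n}$. Equality forces $G$ to be diagonal. Then the eigenvectors are orthogonal and $A$ is symmetric. The converse was noted above.
\end{proof}

On the half-line, giving up symmetry does help, but only up to a probability of about one half.

\begin{theorem}\label{th:half}
Let $A\in\Real^{n\times n}$ have simple eigenvalues.
\begin{itemize}
\item[(i)] We have $p_\Real(A)\le p_+(A)\le\frac12+\frac1{2\sqrt n}$.
\item[(ii)] If the eigenvalues are real, then $p_+(A)\le\frac12+2^{-n}$.
\item[(iii)] If the eigenvalues are real, then the supremum of $p_+$ over the real matrices similar to $A$ is at least $\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $A$ has no real eigenvalue, then $Q$ is continuous on $\Real$ and $Q(x)\sim v^\top u/x$ at infinity. So $Q$ has a positive maximum and $p_+(A)=0$, cf.\ \cite[Proposition 15]{RW2}. Otherwise let $\lambda_j$ be the largest real eigenvalue, with real unit eigenvector $e$. If $v^\top u>0>r_j$, then $Q$ has a positive maximum on $(\lambda_j,\infty)$. Hence, by \eqref{split},
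$$
a(-A)\le\Prob(v^\top u>0,\ v^\top P_ju>0).
$$
Given $u$, the last probability is $(\pi-\varphi)/(2\pi)\le(1+|\cos\varphi|)/4$, where $\varphi$ is the angle between $u$ and $P_ju$. Now $|\cos\varphi|=|e^\top u|/\|u\|$ has mean at most $n^{-1/2}$. So $a(-A)\le(1+n^{-1/2})/4$. The same bound holds for $a(A)$, and (i) follows.

(ii) Analyticity on $(0,\infty)$ and analyticity on $(-\infty,0)$ are equally likely, and together they give analyticity on $\Real$. So $2p_+(A)\le1+p_\Real(A)$, and Theorem~\ref{th:line} applies.

(iii) Let $f,g\in\Real^n$ be nonzero with $g^\top f=0$. Put $F=fg^\top$, $R(\lambda)=(\lambda I_n-A)^{-1}$ and $Q_0=g^\top Rf$. As $F^2=0$, the matrix
$$
A_K=(I_n+KF)A(I_n-KF)
$$
is similar to $A$. Its function $Q$ is
\begin{equation}\label{QK}
Q_K=-K^2(v^\top Fu)\,Q_0+K\,v^\top(FR-RF)u+v^\top Ru .
\end{equation}
Since $A$ is similar to a companion matrix, every $Q_0=p/\chi$ with a real polynomial $p\ne0$ of degree at most $n-2$ arises from such $f,g$. Choose a point $x_j$ in each gap, and choose $p$ by interpolation so that $Q_0(x_j)=-1$ for $j=1,\dots,n-1$. Then $K^{-2}Q_K(x_j)\to v^\top Fu$ for all $j$ as $K\to\infty$. This limit is negative with probability $1/2$, so $\liminf_Kp_+(A_K)\ge1/2$ by Proposition~\ref{pr:det}(i).
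\end{proof}

The last example shows that Theorem~\ref{th:half}(i) is asymptotically sharp for $p_\Real$ as well. In particular, Theorem~\ref{th:line} fails for large $n$ if even two eigenvalues are allowed to be nonreal.

\begin{example}\label{ex:pair}
Let $n\ge3$ and let $A$ be real with eigenvalues $\pm\mathrm{i}$ and distinct $\lambda_1,\dots,\lambda_{n-2}\in[-1,1]$. The construction leading to \eqref{QK} did not use that the spectrum is real. We apply it with
$$
Q_0(\lambda)=\frac1{n-2}\sum_{j=1}^{n-2}\frac1{(\lambda^2+1)(\lambda-\lambda_j)} .
$$
Each denominator has derivative $3\lambda^2-2\lambda_j\lambda+1$, which is positive on $\Real$. Also $Q_0(\lambda)\sim\lambda^{-3}$ at infinity. Hence $\chi^2Q_0'$ is a polynomial of degree $2n-4$ without real zeros, and
$$
g^\top f=g^\top Af=0,\qquad g^\top A^2f=1 .
$$
Choose a basis of $\Real^n$ as follows. The first vector $z$ satisfies $g^\top z=1$ and $g^\top Az=0$, the second is $Af$, and the others, starting with $f$, span the common kernel of $g^\top$ and $g^\top A$. After the corresponding similarity we have $f=e_3$, $Af=e_2$, $g=e_1$ and $A^\top g=e_2$. Then
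$$
\xi:=v^\top Fu=v_3u_1,\qquad \zeta:=v^\top(FA-AF)u=v_3u_2-v_2u_1 .
$$
Fix $u,v$ such that
\begin{equation}\label{disc}
\zeta^2+3\xi\,v^\top u<0,
\end{equation}
and let $K\to\infty$. The polynomial $\chi^2Q_K'$ has degree $2n-2$, and by \eqref{QK} $2n-4$ of its zeros tend to the nonreal zeros of $\chi^2Q_0'$. Moreover, locally uniformly for complex $y\ne0$,
$$
KQ_K(Ky)\to\frac{v^\top u}{y}+\frac{\zeta}{y^2}-\frac{\xi}{y^3}.
$$
By \eqref{disc} the limit has two nonreal critical points. By Hurwitz's theorem they account for the two remaining zeros, which are of order $K$. So for large $K$ the function $Q_K$ has no real critical point. Then all real eigenvalues of $A_K+\tau uv^\top$ are simple for every real $\tau$, and their number stays equal to $n-2$. The other two eigenvalues are nonreal and conjugate, hence also simple.

Therefore $\liminf_Kp_\Real(A_K)$ is at least the probability of \eqref{disc}. As $n\to\infty$, the variable $v^\top u/\sqrt n$ converges in law to a standard Gaussian variable independent of $(\xi,\zeta)$, so this probability tends to $1/2$.
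\end{example}

\begin{thebibliography}{99}

\bibitem{AE} J. Abramson, S.N. Evans. Lipschitz minorants of Brownian motion and L\'evy processes. \emph{Probab. Theory Related Fields} 158 (2014), 809--857.

\bibitem{Bol} E. Bolthausen. On a functional central limit theorem for random walks conditioned to stay positive. \emph{Ann. Probab.} 4 (1976), 480--485.

\bibitem{Ded} J.-P. Dedieu. Obreschkoff's theorem revisited: what convex sets are contained in the set of hyperbolic polynomials? \emph{J. Pure Appl. Algebra} 81 (1992), 269--278.

\bibitem{DE} G. Dubach, L. Erd\H{o}s. Dynamics of a rank-one perturbation of a Hermitian matrix. arXiv:2108.13694.

\bibitem{Fell} H.J. Fell. On the zeros of convex combinations of polynomials. \emph{Pacific J. Math.} 89 (1980), 43--50.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

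\bibitem{FM} M. Fradelizi, M. Meyer. Some functional forms of Blaschke--Santal\'o inequality. \emph{Math. Z.} 256 (2007), 379--395; arXiv:math/0609553.

\bibitem{Gri} A. Gribinski. On majorization for polynomials sharing a common interlacer. arXiv:2212.13935.

\bibitem{GSZ} T. Gr{\o}sfjeld, B. Shapiro, K. Zarembo. Level crossing in random matrices. II. Random perturbation of a random matrix. arXiv:1806.08732.

\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem{Leh} J. Lehec. Partitions and functional Santal\'o inequalities. \emph{Arch. Math.} 92 (2009), 89--94.

\bibitem{RW1} A.C.M. Ran, M. Wojtylak. Eigenvalues of rank one perturbations of unstructured matrices. \emph{Linear Algebra Appl.} 437 (2012), 589--600.

\bibitem{RW2} A.C.M. Ran, M. Wojtylak. Global properties of eigenvalues of parametric rank one perturbations for unstructured and structured matrices. \emph{Complex Anal. Oper. Theory} 15 (2021), 44; arXiv:2007.01188. Part II: arXiv:2203.07811.

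\bibitem{Rit} G.A. Ritter. Growth of random walks conditioned to stay positive. \emph{Ann. Probab.} 9 (1981), 699--704.

\bibitem{SZ} B. Shapiro, K. Zarembo. Level crossing in random matrices: I. Random perturbation of a fixed matrix. arXiv:1603.03307.

\end{thebibliography}
\end{document}
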